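# Equilibrium selection in repeated games with payoff-independent mistakes

Claude

*Autonomous unpublished manuscript*

Learning rules that select bargaining solutions in repeated games typically assume that players err more often when their payoffs are low. I obtain selection without this assumption. Successive groups of $n$ agents play an infinitely repeated game. Each agent samples complete plays of earlier groups, updates a Dirichlet prior separately at each history, and best responds. Mistakes are independent of payoffs and of the state. Suppose that some feasible payoff profile gives every agent more than she expects under her prior alone. If agents are patient, samples large and mistakes rare, in that order, then long-run payoffs are approximately weakly Pareto efficient. Apart from rounds of negligible discounted weight, play follows the path of a Nash equilibrium, which is subgame perfect if the feasible set has full dimension. Under a symmetry condition on priors, the outcome is the Kalai–Smorodinsky solution with unconstrained ideal point, provided that mistakes have a common cause or that each player's favourite outcome is acceptable to all.

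JEL classification: C72, C73, C78, D83

Keywords: repeated games, adaptive play, stochastic stability, bargaining problem

## 1 Introduction

Patient players can sustain almost any individually rational outcome of a repeated game. The classic learning results of Kalai and Lehrer (1993) and Foster and Young (2003) explain how they might reach an equilibrium, but leave open which one. Jindani (2020, 2022) gives an answer for two players: his rule selects efficient subgame-perfect equilibria whose payoffs form a bargaining solution. Yang and Wu (2025) and Wang and Wu (2026) obtain related max–min selection results for any number of players, the latter in Markov games with noisy monitoring.

In these models, as in Pradelski and Young (2012), a player errs or experiments with probability $\varepsilon^{f}$, where $f$ increases with her payoff. The welfare criterion that emerges is built from $f$. Since suitably chosen state-dependent mistakes can select any long-run outcome of the unperturbed process (Bergin and Lipman 1996), one would like to know whether the result reflects anything about repeated games themselves. Is there a force towards efficiency when mistakes carry no information about payoffs?

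I show that there is. The model is a version of Young's (1993) adaptive play, with Bayesian beliefs of the kind used to study learning in extensive-form games (Fudenberg and Levine 1993; Fudenberg and Kreps 1995). In each period a new group plays the whole repeated game. Each agent sees what happened in a sample of earlier matches, forecasts her opponents' behaviour at every history, and maximises her expected discounted payoff. Occasionally she uses a random strategy instead. She needs no knowledge of her opponents' payoffs.

Let $d_i$ be the payoff that player $i$ expects when she has no relevant data, and assume that some feasible profile strictly dominates $d$. Without mistakes, every such profile can be approximated by a convention that lasts for ever. Theorem 1 shows that rare mistakes remove this indeterminacy when agents are patient and samples large. In the long run everyone receives approximately at least her coordinate of one vector $x^\delta$, which no feasible profile strictly dominates. This holds for any number of players, and in particular when they err independently with the same probability. Theorem 2 computes the limit of $x^\delta$ under further conditions.

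| | $S$ | $H$ |
|---|---|---|
| $S$ | 4, 4 | 0, 3 |
| $H$ | 3, 0 | 3, 3 |

| | $C$ | $D$ |
|---|---|---|
| $C$ | 2, 2 | −1, 3 |
| $D$ | 5, −1 | 0, 0 |

*Figure 1: A stag hunt, and Jindani's asymmetric prisoner's dilemma.*

In the stag hunt of figure 1, uniform mistakes select the risk-dominant action $H$ when each match has one round (Kandori, Mailath and Rob 1993; Young 1993). When each match is a patient repeated game, the present rule selects $(4,4)$, whatever the Dirichlet weights. In the prisoner's dilemma, suppose that both agents have the same prior, that it makes $C$ less likely than $D$, and that mistakes have a common cause. The rule then selects $(2.5,1.5)$, the Kalai–Smorodinsky (1975) solution with ideal point $(5,3)$. Jindani obtains $(2.4,1.6)$ because he restricts the ideal point to individually rational payoffs. The unrestricted version goes back to Kalai and Rosenthal (1978).

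The mechanism is as follows. An agent who has seen $N$ precedents for a path expects her opponents to stay on it for a number of rounds of order $N$. A bounded number of precedents therefore persuades her to *follow* a good path once the old convention has been broken. To *break* a valuable convention herself, she must trust the new path over her whole horizon, which takes a number of precedents of order $1/(1-\delta)$. The better the convention is for her, the more precedents she needs. The stability of a convention is thus governed by its most easily tempted member. The link between payoffs and stability, which earlier rules assume, here follows from Bayes' rule and patience.

The closest antecedent with uniform mistakes is Young (1998), who derives the Kalai–Smorodinsky solution in a one-shot contracting game where any mismatch yields the disagreement payoff. Using a deviation to announce a new path recalls Robson's (1990) secret handshake. For repeated games, Fudenberg and Maskin (1990), Binmore and Samuelson (1992) and Dal Bó and Pujals (2012) obtain efficiency from resistance to invasion, and Norman (2006) from conservative revision of hypotheses. Volij (2002) finds that stochastic stability selects defection among automata with complexity costs. I know of no earlier theorem that derives efficiency from payoff-independent mistakes and Bayesian best replies in general repeated games.

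Section 2 describes the learning rule. Section 3 contains the theorems and their proofs, and section 4 discusses their limits.

## 2 The learning rule

There are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions and a payoff function $u_i:A\to[0,1]$, where $A\coloneqq\prod_iA_i$. The normalisation has no effect on behaviour. Let $V$ be the convex hull of $u(A)$, let $\bar v_i\coloneqq\max_au_i(a)$, and let $w_i$ be $i$'s minmax payoff in mixed actions. Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate.

A *match* consists of rounds $t=0,1,\dots$ with perfect monitoring and discount factor $\delta$. Write $\gamma\coloneqq1-\delta$. The outcome is a *play* $p=(p_0,p_1,\dots)$, with continuation payoffs
$$U_i^t(p)\coloneqq\gamma\sum_{l\ge0}\delta^lu_i(p_{t+l}).$$
Let $p_{<t}$ be the history before round $t$. A strategy of player $i$ *follows* $p$ if it prescribes $p_{t,i}$ at $p_{<t}$ for every $t$.

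The state is an *archive* of $m$ plays, called records. In each period, new agents fill the $n$ roles. Each independently samples $s$ records, uniformly and without replacement, where $m\ge(n+1)s$. They play one match, and its play overwrites a uniformly chosen record.

Agent $i$ believes that her opponents' behaviour is the same in all matches but unknown. At each history she has a Dirichlet prior over the distribution of their actions, with weights $\alpha_i(b)>0$ for $b\in A_{-i}$. These priors are identical and independent across histories. Put
$$W_i\coloneqq\sum_b\alpha_i(b),\qquad\omega_i(b)\coloneqq W_i-\alpha_i(b).$$
Assume that the prior mean $\alpha_i/W_i$ is a product distribution, which is automatic if $n=2$.

A *sample* $D$ is a finite multiset of plays. For a history $h$, let $D^h$ consist of the continuations after $h$ of those records in $D$ that begin with $h$. Let $N_b(D)$ count the records in which $i$'s opponents choose $b$ in round 0. By Bayes' rule, her forecast at $h$ is $q_i(\cdot\mid D^h)$, where
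$$q_i(b\mid D)\coloneqq\frac{\alpha_i(b)+N_b(D)}{W_i+|D|}.$$
Her maximal expected payoff $Y_i(D)$ is the unique bounded solution of
$$Y_i(D)=\max_{a_i}Q_i(D,a_i),\qquad Q_i(D,a_i)\coloneqq\sum_bq_i(b\mid D)\big[\gamma u_i(a_i,b)+\delta Y_i(D^{(a_i,b)})\big].$$
Her *best reply* to $D$ chooses a maximiser of $Q_i(D^h,\cdot)$ at each $h$, with ties broken by a fixed ordering of $A_i$.

At a history for which she has no precedent, she expects
$$d_i\coloneqq Y_i(\emptyset)=\max_{a_i}\sum_b\frac{\alpha_i(b)}{W_i}u_i(a_i,b)\ \ge\ w_i.$$
The standing assumption is that
$$\text{there exists }v^0\in V\text{ with }v^0\gg d.\tag{1}$$
Whenever the game has a strictly individually rational payoff profile, (1) holds for priors whose means are close enough to minmax actions.

In each period, independently of everything else, a set $J$ of agents errs. For non-empty $J$, the probability of this event divided by $\varepsilon^{c(J)}$ has a positive finite limit as $\varepsilon\to0$. The positive integer $c(J)$ is the *cost* of $J$. Let $\bar c$ be the cost of all agents erring. The leading cases are:

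> *Independent mistakes.* Each agent errs with probability $\varepsilon$, so $c(J)=|J|$.
>
> *Mistakes with a common cause.* A match is disturbed with probability $\varepsilon$, and each agent then errs with probability $1/2$, so $c(J)=1$.

An agent who errs draws her strategy from a fixed distribution whose support is the countable set of finite automata. The others use their best replies. A match is *clean* if nobody errs.

Assume that the initial records are eventually periodic. A best reply to such records is a finite automaton, so all later records are eventually periodic too, and the state space is countable. From now on, all plays are understood to be eventually periodic.

## 3 The result

Fix an initial archive. The *frequency* of a set $\mathcal P$ of plays is
$$\mu^\varepsilon(\mathcal P)\coloneqq\limsup_{N\to\infty}\frac1N\sum_{\tau=1}^N\Pr(\text{the play in period }\tau\text{ lies in }\mathcal P).$$

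**Theorem 1.** Suppose that (1) holds. There are vectors $x^\delta$, independent of $s$, $m$ and the distributions over automata, such that no $v\in V$ satisfies $v\gg x^\delta$ and the following is true. For $\lambda\in(0,1)$, call a play $p$ *$\lambda$-good* if

(i) $U^t(p)\ge x^\delta-\lambda$ in every round $t$ with $\delta^t\ge\lambda$; and

(ii) in those rounds, $p$ coincides with the path of a Nash equilibrium of the repeated game, which is subgame perfect if $V$ has non-empty interior.

For every $\lambda$ there is $\bar\delta<1$ such that, for each $\delta\in(\bar\delta,1)$, all large enough $s$ and all $m\ge(n+1)s$, the frequency of plays that are not $\lambda$-good tends to zero as $\varepsilon\to0$, from every initial archive.

In particular, long-run payoffs cannot be raised by more than $\lambda$ for all players at once. To locate $x^\delta$, define
$$\beta_i(\rho)\coloneqq d_i+\max_{a\in A}\frac{\rho\,(u_i(a)-d_i)}{\rho+\omega_i(a_{-i})}\qquad(\rho\ge0).\tag{2}$$
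By (1), each $\beta_i$ is Lipschitz and strictly increasing, from $d_i$ to $\beta_i(\infty)\coloneqq\bar v_i$. Let $\rho^*\in(0,\infty]$ be the largest $\rho$ for which some $v\in V$ satisfies $v\ge\beta(\rho)$.

**Theorem 2.** Suppose that (1) holds and that either

(a) $\bar c=1$; or

(b) for each $i$, $c(\{i\})=1$ and, for every $\rho>0$, the maximum in (2) is attained at a profile $a$ with $u(a)\gg d$.

Then $x^\delta\to\beta(\rho^*)$ as $\delta\to1$. If, in addition, $\omega_i(a_{-i})$ takes the same value for all $i$ and $a$ with $u_i(a)>d_i$, the limit is the Kalai–Smorodinsky point
$$d+\phi\,(\bar v-d),\qquad\phi\coloneqq\max_{v\in V}\min_i\frac{v_i-d_i}{\bar v_i-d_i}.$$

The additional condition holds, for example, if all players have equally many actions and all Dirichlet weights are equal. Under it, the requirement on profiles in (b) says that each player has a favourite profile that gives everyone more than $d$.

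The only result on repeated games that I cite is the folk theorem, which is needed for part (ii) of theorem 1.

**Theorem A** (Fudenberg and Maskin 1986, 1991)**.** If $v$ is an interior point of $V$ and $v\gg w$, then $v$ is a subgame-perfect equilibrium payoff profile for all $\delta$ close enough to 1.

The proofs rest on seven lemmas. Throughout, $C$ denotes a constant that depends only on the game, the priors and the costs. Each lemma holds for $\delta$ close enough to 1, with a threshold that may depend on the constants fixed in its statement. The sample size is chosen after $\delta$.

The first lemma bounds what $N$ precedents can promise.

**Lemma 1.** If $|D|=N$, then $d_i-\gamma N\le Y_i(D)\le\beta_i(\gamma N)$. If $D$ consists of $N$ copies of the constant play $(a,a,\dots)$, then
$$Y_i(D)\ge d_i+\frac{\gamma N(u_i(a)-d_i)}{\gamma N+\omega_i(a_{-i})}-C\gamma.$$

*Proof.* By contradicting one record in each of the first $N$ rounds, the agent reaches a history without precedent. Hence $Y_i(D)\ge\delta^Nd_i\ge d_i-\gamma N$.

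For the upper bound, put $g\coloneqq u_i-d_i$ and $f(N)\coloneqq\beta_i(\gamma N)-d_i$. The Bellman operator is a contraction, so it suffices to show that it preserves the inequality $Y_i(D)\le d_i+f(|D|)$. For each $a_i$ we have $\sum_b\alpha_i(b)g(a_i,b)\le0$ and $\gamma N_bg(a_i,b)\le(\gamma N_b+\omega_i(b))f(N_b)$. Also $|D^{(a_i,b)}|\le N_b$. Therefore
$$(N+W_i)\big(Q_i(D,a_i)-d_i\big)\le\sum_b\big[\gamma N_bg(a_i,b)+\delta(N_b+\alpha_i(b))f(N_b)\big]\le\sum_b(N_b+W_i)f(N_b).$$
Once $\gamma W_i\le\min_b\omega_i(b)$, the ratio $(N+W_i)f(N)/N$ is non-decreasing in $N$. The last sum is then at most $(N+W_i)f(N)$, as required.

For the constant play, the inequality $Y_i(D)\ge Q_i(D,a_i)$ rearranges to give
$$Y_i(D)-d_i\ge\frac{\gamma Ng(a)-\gamma W_i}{\gamma N+\omega_i(a_{-i})+\gamma\alpha_i(a_{-i})},$$
which implies the claim. □

In particular, $|Y_i(D)-d_i|\le C\gamma|D|$. The next lemma strengthens this: no single record has much influence, however the rest of the sample is arranged.

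**Lemma 2.** Adding one record to any sample changes $Y_i$ by at most $C\gamma$.

*Proof.* Let $\Delta\le1$ be the supremum of these changes. Let $D'$ be $D$ with one record added, whose opponents open with $b_0$. Put $N\coloneqq|D|$ and $q\coloneqq q_i(b_0\mid D)$.

The two forecasts for round 0 are at total variation distance $(1-q)/(W_i+N+1)$. By lemma 1, the quantity $\gamma u_i(a_i,b)+\delta Y_i(D'^{(a_i,b)})$ varies with $b$ by at most $C\gamma(N+1)$. The samples $D^{(a_i,b)}$ and $D'^{(a_i,b)}$ agree unless $b=b_0$, in which case they differ by at most one record. Hence
$$|Q_i(D',a_i)-Q_i(D,a_i)|\le(1-q)C\gamma+q\delta\Delta\le\max\{C\gamma,\delta\Delta\}.$$
So $\Delta\le\max\{C\gamma,\delta\Delta\}$, and thus $\Delta\le C\gamma$. □

For each $v\in V$, fix a play $p^v$ such that
$$\sum_{l=t}^{t+L-1}u_i(p_l^v)\ge L(v_i-\gamma)-2|A|\quad\text{for all }i,t,L.\tag{3}$$
To construct one, choose a rational distribution $\sigma$ on $A$ whose payoffs are within $\gamma$ of $v$. In round $t$, play the first profile $a$ that maximises $(t+1)\sigma(a)$ minus its number of previous appearances. After $t$ rounds, no profile has appeared more than $t\sigma(a)+1$ times. The total excess, and hence the total shortfall, is therefore at most $|A|$, which gives (3). The discrepancies take finitely many values, so the play is eventually periodic. Summation by parts gives $U^t(p^v)\ge v-C\gamma$ for all $t$.

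A bounded number of precedents makes everyone follow such a play.

**Lemma 3.** Fix $e>0$ and an integer $\ell\ge0$. There are $\theta>0$ and $K_\ell$, both independent of $\delta$, with the following property. Let $v\in V$ with $v\ge d+e$. Let $p$ be a history of length at most $\ell$ followed by a play satisfying (3), and let $D$ consist of $K\ge K_\ell$ copies of $p$. Then every player's best reply to $D$ follows $p$, and
$$Y_i(D)\ge d_i+\theta\min\{\gamma K,1\}.$$

*Proof.* Let $W\coloneqq\max_iW_i$ and $L\coloneqq\lfloor\min\{K,1/\gamma\}/(2+2W)\rfloor$. Start at any history on $p$, and call the remaining play $p'$. Suppose that $i$ follows $p'$ for $L$ rounds and then deviates, playing optimally as soon as anyone has deviated.

Let $z_l$ be $\delta^l$ times her subjective probability that the first $l$ rounds follow $p'$. The $z_l$ are non-increasing, and $z_l\ge1-l(\gamma+W/K)\ge1/2$ for $l\le L$. Her expected payoff exceeds $d_i$ by at least
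$$\gamma\Big[\sum_{l<L}z_l\big(u_i(p'_l)-d_i-W/K\big)-1\Big].$$
If $\gamma+W/K\le e/2$, then by (3) the partial sums of $u_i(p'_l)-d_i-W/K-e/2$ are at least $-2|A|-\ell$. By summation by parts, the displayed expression is at least $\gamma(eL/4-2|A|-\ell-1)$.

For $K_\ell$ large and $\delta$ close to 1, this is at least $\gamma eL/8$, which exceeds $\gamma$. An immediate deviation is worth at most $d_i+\gamma$, so she follows $p$. We may take $\theta=e/(32+32W)$. □

I now describe the evidence that can accumulate after a deviation that player $i$ makes only by mistake. Her opponents may respond to it rationally or by mistakes of their own.

**Definition 1.** An *$i$-series* is a finite sequence of plays $p^1,\dots,p^N$, with sets $J_1,\dots,J_N$ that all contain $i$, such that for each $l$ and each $j\notin J_l$, the best reply of $j$ to some sub-multiset of $p^1,\dots,p^{l-1}$ follows $p^l$. Its cost is $\sum_lc(J_l)$. For $r\ge0$, let $B_i(r)$ be the supremum of $Y_i(D)$ over sub-multisets $D$ of $i$-series that cost at most $r$.

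Thus $B_i(r)$ is the greatest temptation that mistakes of cost $r$ can create for $i$. It is non-decreasing, with $B_i(0)=d_i$ and $B_i\le\bar v_i$. Let $r^*$ be the least integer $r$ for which no $v\in V$ satisfies $v\ge B(r)$, and define
$$x^\delta\coloneqq B(r^*).$$
If there is no such integer, put $r^*\coloneqq\infty$ and $x^\delta\coloneqq\bar v$. In either case no $v\in V$ satisfies $v\gg x^\delta$.

The proof does not require a formula for $B$. It is enough that $B$ has neither large jumps nor long flat stretches.

**Lemma 4.**

(a) $\beta_i(\gamma\lfloor r/\bar c\rfloor)-C\gamma\le B_i(r)\le\beta_i(\gamma r)$.

(b) $B_i(r+1)\le B_i(r)+C\gamma$.

(c) Fix $\kappa,M>0$. There is $\psi>0$, independent of $\delta$, such that $B_i(r+\kappa/\gamma)\ge B_i(r)+\psi$ for all $r\le M/\gamma$.

*Proof.* A series of cost $r$ has at most $r$ plays, and any play can be appended at cost $\bar c$. So (a) follows from lemma 1. Removing the last play of a series lowers its cost by at least one, so (b) follows from lemma 2.

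For (c), use (a) to find $e>0$, independent of $\delta$, with $B_i(\kappa/(2\gamma))\ge d_i+2e$. Let $D$ come from a series of cost at most $r+\kappa/(2\gamma)$ and satisfy $Y_i(D)\ge d_i+e$. Then $N\coloneqq|D|\le(M+\kappa)/\gamma$. Put
$$K\coloneqq\big\lfloor\min\{\kappa/(2\bar c),\,e/4\}/\gamma\big\rfloor.$$
Appending $K$ plays costs at most $\kappa/(2\gamma)$. It therefore suffices to find $K$ records whose addition raises $Y_i(D)$ by an amount bounded away from zero, uniformly in $D$ and $\delta$.

Set $D_0\coloneqq D$. Given $D_t$, let $a_t\in A_i$ be the optimal action. Let $b_t$ be the first maximiser of
$$Z_t(b)\coloneqq\gamma u_i(a_t,b)+\delta Y_i(D_t^{(a_t,b)}),$$
and set $D_{t+1}\coloneqq D_t^{(a_t,b_t)}$. The $D_t$ take finitely many values, so the play $(a_t,b_t)_{t\ge0}$ is eventually periodic. Add $K$ copies of it to $D$.

Let $N_t\coloneqq|D_t|$. Let $\Delta_t$ be the resulting increase in value in round $t$ of this play, and $q'_t$ the new forecast probability of $b_t$. Since the agent can still choose $a_t$,
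$$\Delta_t\ge\frac{K}{W_i+N_t+K}\big(Z_t(b_t)-Y_i(D_t)\big)+\delta q'_t\Delta_{t+1}.$$
The first term is non-negative in every round. Moreover $q'_t\ge(N_{t+1}+K)/(N_t+K+W_i)$. For $t<K$, telescoping gives
$$\prod_{l<t}q'_l\ge\frac{K}{N+K}\exp(-W_i).$$
The quantities $K/(W_i+N+K)$ and $\delta^K$ are bounded away from zero. Hence $\Delta_0$ is at least a positive constant times
$$\sum_{t<K}\big(Z_t(b_t)-Y_i(D_t)\big).\tag{4}$$

From $Z_t(b_t)\ge Y_i(D_t)$ we get $Y_i(D_{t+1})\ge Y_i(D_t)-\gamma$. So $Z_t(b_t)\ge d_i+3e/4$ for $t<K$. For $b\ne b_t$, lemma 1 gives
$$Z_t(b)\le d_i+\gamma+C\gamma(N_t-N_{t+1}).$$
Since $\gamma N$ is bounded, the right-hand side exceeds $d_i+e/4$ in only a bounded number of rounds. In each of the other rounds, of which there are at least $K/2$, the term in (4) is at least $e\min_b\alpha_i(b)/(2N+2W_i)$. So (4) is bounded away from zero. □

I turn to the dynamics. Consider an agent who is sure that her opponents will follow $p$ until someone deviates, and who expects $d_i$ afterwards. Her value in round $t$ is the bounded solution of
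$$\hat U_i^t(p)=\max\Big\{\gamma u_i(p_t)+\delta\hat U_i^{t+1}(p),\ \ \gamma\max_{a_i\ne p_{t,i}}u_i(a_i,p_{t,-i})+\delta d_i\Big\}.\tag{5}$$
We have $\hat U_i^t\ge U_i^t$. If $\hat U_i^t>d_i+\gamma$, the maximum is attained by the first entry.

**Definition 2.** The *strength* $S(p)$ of a play is the least integer $r\ge0$ such that $\hat U_i^t(p)<B_i(r)+3\gamma$ for some $i$ and $t$. It is infinite if there is none.

Below, $o(1)$ denotes a term that vanishes as $s\to\infty$ for fixed $\delta$, uniformly over plays and rounds.

**Lemma 5.** Let $S(p)\ge r\ge1$, with $r$ an integer, and let $s$ be large given $\delta$ and $r$. Then every best reply to $s$ copies of $p$ follows $p$. Moreover, there is $\zeta>0$ such that, for small $\varepsilon$ and starting from an archive filled with $p$, with probability at least $1/2$ every clean match in the next $\lfloor\zeta\varepsilon^{-r}\rfloor$ periods produces $p$.

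*Proof.* The first entry in (5) is always the larger, so $U_i^t(p)=\hat U_i^t(p)\ge B_i(r-1)+3\gamma$.

An *excursion* starts with the archive filled with $p$ and ends when this is next the case. I claim that, while the mistakes in its earlier matches cost at most $r-1$ in total, every best reply follows $p$. Argue by induction over matches, and consider agent $i$ at $p_{<t}$. Her sample contains at most $r-1$ records other than $p$. At every history on $p$, she therefore expects her opponents to conform with probability $1-o(1)$, and following $p$ is worth at least $U_i^t(p)-o(1)$.

Let $h$ be the history that results if she alone deviates, to some given action, in round $t$. By induction, player $i$ erred in every earlier match of the excursion that passed through $h$. After $h$, an agent who did not err used her best reply to continuations of still earlier matches through $h$. These continuations therefore form an $i$-series of cost at most $r-1$. So the deviation is worth at most $\gamma+B_i(r-1)+o(1)$, and the claim follows. The first assertion of the lemma is a special case.

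Until the cost reaches $r$, there is a probability bounded away from zero that the next $m$ matches are clean and overwrite the whole archive. The expected wait for either the next mistake or the end of the excursion is thus bounded. It follows that the next mistake occurs within the excursion, and is made by the set $J$, with probability $O(\varepsilon^{c(J)})$. Only finitely many sequences of sets first reach cost $r$, so an excursion reaches that cost with probability $O(\varepsilon^r)$. At most one excursion begins in each period, and a union bound completes the proof. □

In particular, if $v\in V$ and $v\gg d$, an archive filled with $p^v$ is absorbing in the absence of mistakes, for $\delta$ close to 1 and $s$ large.

**Definition 3.** A play $p$ *leads to $p'$ at cost $r$* if there are $\zeta>0$ and $\bar\tau$ such that the following holds for all small $\varepsilon$. Whenever a clean match has just produced $p$, and before the archive is updated, the conditional probability that a clean match produces $p'$ within $\bar\tau$ periods is at least $\zeta\varepsilon^r$.

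The next lemma is the main step. Whatever evidence tempts one player away from a convention can be used, at little extra cost, to move everyone to a path of our choosing. It plays the role of lemma 3 in Jindani (2020), where such transitions come from random search.

**Lemma 6.** Fix $e,M,\kappa>0$. There is an integer $\ell$, independent of $\delta$, such that the following holds for large $s$. Let $v\in V$ with $v\ge d+e$, let $r\le M/\gamma$ be a non-negative integer, and suppose that
$$\hat U_i^t(p)\le B_i(r)+3\gamma.$$
Then $p$ leads at cost $r+\kappa/\gamma$ to a play $p'\ne p$ that consists of a history of length at most $t+\ell+1$ followed by $p^v$. Given $v$ and $t$, the constants in definition 3 can be chosen independently of $p$.

*Proof.* Any prescribed finite sequence of samples, overwritten records, erring sets and automata has probability of order $\varepsilon$ raised to its total cost. It suffices to exhibit one such sequence.

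First let the agents reuse the samples that produced $p$ until the archive holds $s$ copies of it. This is possible because $m\ge(n+1)s$. From then on, preserve these copies and all newly created records. The number of new records will be bounded independently of $s$, $p$ and $t$.

Put $K\coloneqq\lfloor\kappa/(\gamma\bar c|A|)\rfloor$. By lemma 3 there is $\eta>0$, independent of $\delta$, such that $K$ copies of $p^v$ are followed by every player $j$ and are worth at least $d_j+2\eta$ to her. Let $t_0$ be the first round $l\le t$ in which $\hat U_j^l(p)<d_j+\eta$ for some $j$. If there is none, let $t_0\coloneqq t$.

All new records will first depart from $p$ in round $t_0$. To *show* an agent a multiset $E$ of them is to give her the sample consisting of $E$ and $s-|E|$ copies of $p$. Suppose that agent $j$ is shown $E$. After $p_{<t_0+1}$ her sample contains only copies of the rest of $p$, and her values satisfy (5) up to $o(1)$. At $p_{<t_0}$, up to $o(1)$, therefore:

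- conforming is worth $\gamma u_j(p_{t_0})+\delta\hat U_j^{t_0+1}(p)$;
- deviating to $a_j$ is worth $\gamma u_j(a_j,p_{t_0,-j})+\delta Y_j(E^h)$, where $h$ is the history produced by this unilateral deviation.

In every use below, $Y_j(E^h)\ge d_j$ for all such $h$. Her value at $p_{<t_0}$ is then at least $\hat U_j^{t_0}(p)-o(1)$. In an earlier round $l$, following $p$ is consequently worth at least $\hat U_j^l(p)-o(1)\ge d_j+\eta-o(1)$, while deviating is worth at most $d_j+\gamma$. So she follows $p$ before round $t_0$.

*Case 1: $\hat U_j^{t_0}(p)<d_j+\eta$ for some $j$.* For each profile $a\ne p_{t_0}$, let all agents err so as to create $K$ copies of $(p_{<t_0},a,p^v)$. This costs at most $\kappa/\gamma$. In the next match, which is clean, show everyone all these records. In round $t_0$, conforming is worth at most $d_j+\eta+o(1)$ to $j$, and deviating at least $\delta(d_j+2\eta)-o(1)$. So the profile played differs from $p_{t_0}$. Whatever it is, everyone then follows $p^v$.

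*Case 2: $t_0=t$ and $\hat U_j^t(p)\ge d_j+\eta$ for all $j$.* By lemma 4(c) there is $\psi>0$, independent of $\delta$, and an $i$-series of cost at most $r+\kappa/(2\gamma)$ containing a sample $D$ with $Y_i(D)\ge B_i(r)+\psi$. Fix $a_i'\ne p_{t,i}$, and let $h$ be the history that results when $i$ alone deviates to $a_i'$ in round $t$. An agent $j\ne i$ who is shown only records beginning with $h$ conforms in round $t$, since her own deviations have no precedent.

We can therefore reproduce the series after $h$, at the same cost. In its $l$th match the agents in $J_l$ err, playing their parts of $(h,p^l)$. Each other agent is shown the sub-multiset given by definition 1, with $h$ prefixed to each record.

Choose $\ell$ so that $C(M+\kappa)2^{-\ell}\le\psi/3$, where $C$ is the constant in lemma 2. Some sequence $\mathbf b\in A_{-i}^\ell$ gives the opponents' first $\ell$ actions in at most $2^{-\ell}|D|$ records of $D$. Delete those records from $D$. Then, for each of the $|A_i|^\ell$ histories $h'$ of length $\ell$ in which the opponents play $\mathbf b$, add $K_\ell$ copies of $(h',p^v)$. Call the result $D'$.

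The number of added records does not depend on $\delta$. For $\delta$ close to 1, creating them in the archive, prefixed by $h$, costs at most $\kappa/(2\gamma)$. By lemma 2, the deletions and the additions each change $Y_i$ by at most $\psi/3$. Hence
$$Y_i(D')\ge B_i(r)+\psi/3.$$

Let $h'$ be the history generated when $i$'s best reply to $D'$ meets $\mathbf b$. In a clean match, show $i$ the records of $D'$ prefixed by $h$, and show everyone else the $K_\ell$ copies of $(h,h',p^v)$. In round $t$, the action $a_i'$ is worth at least $\delta(B_i(r)+\psi/3)-o(1)$ to $i$. Every other action is worth at most $\hat U_i^t(p)+o(1)\le B_i(r)+3\gamma+o(1)$. So the match reaches $h$.

By lemma 3, the other agents follow $(h',p^v)$. Agent $i$ plays her part of $h'$ by construction. After $h'$ her sample consists of exactly $K_\ell$ copies of $p^v$, so she follows $p^v$ as well. The play is $(h,h',p^v)$.

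In both cases, given $v$ and $t$, the number of periods is bounded and the automata used come from a finite set. This gives the uniformity in $p$. □

Define $\hat\mu^\varepsilon$ like $\mu^\varepsilon$, but counting only clean matches, so that $\mu^\varepsilon\le\hat\mu^\varepsilon+O(\varepsilon)$. The last lemma converts costs into frequencies. Applied repeatedly, it yields a version of Ellison's (2000) modified-coradius argument that is valid on the present infinite state space.

**Lemma 7.** Suppose that every play in $\mathcal P$ leads to $p'\notin\mathcal P$ at cost $r$, with common constants. Let $r'$ be an integer with $0\le r'\le S(p')$, and let $s$ be large given $\delta$ and $r'$. Then
$$\hat\mu^\varepsilon(\mathcal P)\le O(\varepsilon^{r'-r})\,\hat\mu^\varepsilon(\{p'\}).$$

*Proof.* Suppose that $r'\ge1$, and let $L\coloneqq\lfloor\zeta\varepsilon^{-r'}\rfloor$ be as in lemma 5. Once a clean match has produced $p'$, the archive can be filled with $p'$ at no cost: reuse the samples to obtain $s$ copies, and then sample those copies.

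After a clean match with play in $\mathcal P$, there is thus probability at least a constant times $\varepsilon^r$ that the archive is filled with $p'$ within some fixed number $\bar\tau$ of periods. By lemma 5 and Markov's inequality, with conditional probability at least $1/4$ the next $L$ periods contain at least $L/2$ clean matches, and every clean match among them produces $p'$. When this happens, credit those matches to the initial period.

A window of $L$ periods of this kind contains no clean match with play in $\mathcal P$. Two initial periods credited with the same match are therefore at most $\bar\tau$ apart, so each match is credited at most $\bar\tau+1$ times. Taking expectations and long-run averages gives the result. If $r'=0$, credit only the single match supplied by definition 3. □

*Proof of theorem 1.* Choose $\rho_0>0$ with $\beta(\rho_0)\le v^0$. By lemma 4(a), $r^*>\rho_0/\gamma$, and there is $e>0$, independent of $\delta$, with $B(\rho_0/(2\gamma))\ge d+e$. We may assume that $\lambda\le e/4$, since lowering $\lambda$ strengthens the conclusion.

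By lemma 4(a) again, there is $M\ge\rho_0$, independent of $\delta$, with $B(M/\gamma)\ge\bar v-\lambda/4$. Put $R\coloneqq\min\{r^*-1,\lfloor M/\gamma\rfloor\}$. Then $B(R)\ge x^\delta-\lambda/4$, by lemma 4(b) or by the choice of $M$. Since $R<r^*$, we can fix $v\in V$ with
$$v\ge B(R)\ge d+e.$$

Let $\kappa_0\coloneqq\min\{\lambda/(16C),\rho_0/4\}$, with $C$ as in lemma 4(b), and let $k\coloneqq\lceil\kappa_0/\gamma\rceil$. For $\delta$ close to 1 we have $R\ge3k$. Parts (b) and (c) of lemma 4 give
$$B(R-3k)\ge x^\delta-\lambda/2,\qquad v\ge B(R-k)+\psi,\tag{6}$$
where $\psi>0$ is independent of $\delta$.

Let $H\coloneqq\lceil\gamma^{-1}\ln(8/\lambda^2)\rceil$, and choose an integer $G$ with $G\psi/4>\ln(8/\lambda^2)+1$. Apply lemma 6 with $\kappa\coloneqq\kappa_0/G$ to obtain $\ell$. Note that $\kappa/\gamma\le k/G$. Take $s$ large enough for lemmas 5–7 to apply to all integers up to $R$. Let $F(t)$ be the finite set of plays consisting of a history of length at most $t$ followed by $p^v$. Define
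$$\mathcal B\coloneqq\{p:\hat U_i^t(p)<x_i^\delta-\lambda/2\text{ for some }i\text{ and some }t\le H\}.$$

I first show that $\mathcal B$ has vanishing frequency. By (6) and lemma 6, each play in $\mathcal B$ leads at cost $R-3k+k/G$ to a different play $p^1\in F(H+\ell+1)$. Partition $\mathcal B$ into finitely many sets $\mathcal B(p^1)$ accordingly.

The play $p^1$ may still be weak in its early rounds, but the weakness can be pushed towards round 0. Suppose that $p\in F(t)$ and $S(p)<R-k$. In every round $t'>t-\psi/(2\gamma)$, (6) gives
$$\hat U^{t'}(p)\ge U^{t'}(p)\ge v-C\gamma-\psi/2\ge B(S(p))+3\gamma.$$
The inequality defining $S(p)$ must therefore hold in some round $t'\le t-\psi/(2\gamma)$. For $\delta$ close to 1 we have $\ell+1\le\psi/(4\gamma)$. By lemma 6, $p$ then leads at cost $S(p)+k/G$ to a different play in $F(t-\psi/(4\gamma))$.

Starting from $p^1$, repeat this step until reaching a play $p^\nu$ with $S(p^\nu)\ge R-k$. Since $\gamma(H+\ell+1)<G\psi/4$, this happens with $\nu\le G$. Apply lemma 7 along the chain, with $r'=S(p^l)$ for $l<\nu$ and $r'=R-k$ at the end. The intermediate strengths cancel, leaving
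$$\hat\mu^\varepsilon(\mathcal B(p^1))=O\big(\varepsilon^{(R-k)-(R-3k)-\nu k/G}\big)=O(\varepsilon^k).$$
Hence $\mu^\varepsilon(\mathcal B)\to0$.

It remains to show that every $p\notin\mathcal B$ is $\lambda$-good. Since $x^\delta\ge d+e$, the first entry attains the maximum in (5) for all $t\le H$. So $U^t(p)\ge\hat U^t(p)-\delta^{H-t}$ in those rounds. Let $T$ be the first round with $\delta^T<\lambda$. We have $\delta^T\ge\lambda/2$ and $\delta^H\le\lambda^2/8$, so $\delta^{H-t}\le\lambda/4$ for $t\le T$. Thus $U^t(p)\ge x^\delta-\lambda$ for all $t\le T$, which proves (i).

For (ii), put $v'\coloneqq U^T(p)$ and consider the play $(p_{<T},p^{v'})$. All its continuation payoffs are at least $x^\delta-\lambda-C\gamma$. They therefore lie in the compact set
$$V_e\coloneqq\{y\in V:y\ge w+e/2\},$$
which does not depend on $\delta$. For $\delta$ close to 1, the threat of permanent minmaxing makes this play a Nash equilibrium path.

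Now suppose that $V$ has non-empty interior. For each $i$, take a point of $V_e$ that minimises $i$'s payoff. Move it slightly towards a feasible point that gives $i$ the payoff $w_i$, and then slightly into the interior of $V$. This yields an interior point $y^i\gg w$ with $y_i^i<\min_{y\in V_e}y_i$. By theorem A, each $y^i$ is a subgame-perfect payoff profile for $\delta$ close to 1. Let a unilateral deviation by $i$ be followed by the corresponding equilibrium, and a joint deviation by any one of them. Deviating yields at most $\gamma+\delta y_i^i$, so for $\delta$ close to 1 the resulting profile is subgame perfect. □

*Proof of theorem 2.* I claim that $|B_i(r)-\beta_i(\gamma r)|\le C\gamma$ for all $r$. Under (a), this follows from lemma 4(a).

Under (b), let $a$ attain the maximum in (2) at $\rho=\gamma r$, with $u(a)\gg d$. The constant play $(a,a,\dots)$ satisfies (3) for $v=u(a)$. By lemma 3, a number $K_0$ of copies, independent of $\delta$, makes everyone follow it. Create these copies by having all agents err. Each further copy requires only $i$ to err, and so costs 1. A series of cost at most $r$ can therefore contain at least $\lfloor r\rfloor-\bar cK_0$ copies. The claim follows from lemma 1, lemma 4(a) and the Lipschitz continuity of $\beta_i$.

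If $\rho^*=\infty$, then $\bar v\in V$ and $x^\delta=\bar v$. Otherwise, $B(r)\le\beta(\gamma r)$ implies that $\gamma r^*>\rho^*$. For any $\rho>\rho^*$, the point $\beta(\rho)$ lies at positive distance from the closed set $V-\mathbb R^n_+$. The claim then gives $\gamma r^*\le\rho$ for $\delta$ close to 1. Hence $\gamma r^*\to\rho^*$ and $x^\delta\to\beta(\rho^*)$.

Finally, if the relevant $\omega_i(a_{-i})$ all equal $\omega$, then
$$\beta(\rho)=d+\frac{\rho}{\rho+\omega}(\bar v-d).$$
The last point on this segment that is weakly dominated by a feasible profile is $d+\phi(\bar v-d)$. □

## 4 Conclusion

Selection in repeated games does not require dissatisfied players to make more mistakes. Under assumption (1), patient Bayesian agents who learn from large samples of precedents approach weak efficiency even when their mistakes are unrelated to payoffs. Where theorem 2 applies, the division of the surplus also has a simple reading. Holding $d$ fixed, a player with smaller $\omega_i$ trusts precedents sooner and is more easily tempted away from a convention, so a stable convention must give her a larger share of her ideal gain.

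The setting differs from Jindani's in two ways. Learning takes place across matches, with complete plays on record, whereas his players learn within one relationship. And the equilibrium conclusion concerns the path of play: beliefs at histories without precedent remain at the prior and need not be correct.

As usual with stochastic stability, the theorems describe the very long run and do not promise that it arrives quickly. I have also not computed $x^\delta$ for independent mistakes when a player's favourite outcome is unacceptable to her opponents. Theorem 1 covers that case and lemma 4(a) bounds the curve $B$, but its exact position depends on how cheaply precedents can mislead those opponents.
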